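# Minimax Rates and Entrywise Bounds for Projected Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected robust PCA (PRPCA), introduced by Feng and Wang, recovers a smooth low-rank matrix $PX_0Q^\top$ from data containing sparse outliers and dense noise. We sharpen the recovery theorem for its convex program. Let the data be $N\times N$, let the core $X_0$ be $n\times n$ of rank $r$, and let the noise be $\sigma$-sub-Gaussian. A fixed set containing at most a fraction $\epsilon\lesssim 1/(\mu r)$ of each row and column is corrupted arbitrarily, where $\mu$ is the incoherence. For interpolation matrices and other local smoothers, we bound the error in every Schatten $q$-norm by a constant times $\sigma r^{1/q}\{\sqrt n+\epsilon N\sqrt{\log(1/\epsilon)}\}$, and we prove an entrywise bound. Nothing is assumed about the singular values of the signal or the signs and sizes of the outliers. The rate is minimax optimal in spectral norm, and in all Schatten norms when $r\le\epsilon^{-1+\delta}$. For arbitrary $P,Q$ and deterministic noise we give a second improved bound, which is attained in rank one. Classical robust PCA is a special case of both results.

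## 1. Introduction

Robust principal component analysis (RPCA) separates a matrix into a low-rank part and a sparse part. Without noise, convex programming does this exactly, for random outlier locations (Candès et al., 2011) and for deterministic ones (Chandrasekaran et al., 2011; Hsu et al., 2011).

With dense noise, the available guarantees lose either accuracy or generality. Consider an $N\times N$ matrix with a fraction $\epsilon$ of outliers. Hsu et al. (2011) allow deterministic outliers, but their bound is quadratic in $\epsilon N$. Agarwal et al. (2012) and Klopp et al. (2017) constrain the entries of the low-rank part. Their errors are proportional to $N\sqrt\epsilon$ and do not vanish with the noise. Chen et al. (2021) obtain near-optimal Frobenius, spectral and entrywise bounds for the unconstrained convex program, also with missing data. They need random outlier locations, random signs and a strong signal, and their results depend on its condition number. Shen and Xia (2023) obtain an error linear in $\epsilon$ under Huber contamination. Their method is nonconvex and needs a good initialization and conditions on the signal strength and the noise density.

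A separate line of work uses known row and column features (Chiang et al., 2016; Niranjan et al., 2017). Feng and Wang (2022) took these features to be interpolation matrices, in order to model smooth images. Their experiments show a gain in accuracy over RPCA, but their error bounds have the same order as those of Hsu et al. (2011). How accurate is the PRPCA estimator, and how much does the projection help?

### 1.1 This paper

The model is
$$Z=L_0+Y_0+E\in\mathbb R^{N\times M},\qquad L_0=PX_0Q^\top. \tag{1}$$
The matrices $P\in\mathbb R^{N\times n}$ and $Q\in\mathbb R^{M\times m}$ are known and have full column rank, $X_0$ has rank at most $r$, $Y_0$ is sparse and $E$ is noise. We study the estimator of Feng and Wang without modification:
$$(\hat X,\hat Y)\in\arg\min_{X,Y}\ \tfrac12\|Z-PXQ^\top-Y\|_F^2+\lambda_1\|X\|_*+\lambda_2\|Y\|_{\mathrm{vec}(1)},\qquad \hat L=P\hat XQ^\top. \tag{2}$$

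For this overview let $N=M$ and $n=m$, and let each row and column contain at most $\alpha=\epsilon N$ outliers. For Gaussian noise, the rate that Feng and Wang derive from their main theorem is
$$\|\hat L-L_0\|_*\lesssim \sigma r^{3/2}\alpha\big(\sqrt N+\alpha\log N\big). \tag{3}$$
For sub-Gaussian noise and $\epsilon\mu r\le c$, we prove
$$\|\hat L-L_0\|_*\lesssim \sigma r\big(\sqrt n+\alpha\sqrt{\log(e/\epsilon)}\big). \tag{4}$$
This is smaller than (3) by a factor of order at least $\alpha\sqrt r$, and the core dimension $n$ replaces $N$ in the noise term. Our results are as follows.

* **Upper bounds** (Theorem 4, Corollary 5). We control all Schatten norms of the error, its rows and entries, and the rank of $\hat X$. The constants depend on $P$ and $Q$ only through one number $\Lambda$. It is bounded for the identity and for interpolation of any depth.
* **Lower bounds** (Theorem 6). Both terms in (4) are necessary. The projection therefore reduces the cost of the noise, but not the worst-case cost of the outliers.
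* **Arbitrary $P,Q,E$** (Theorem 7, Proposition 8). In the deterministic setting of Feng and Wang, we reduce the leading term of their nuclear norm bound by a factor of order $\sqrt{N/\mu}$. An example attains the new bound and shows that the dependence on $\Lambda$ in Theorem 4 cannot be removed.

### 1.2 Notations and organization

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_q$ for the Schatten $q$-norm, and $\|\cdot\|_{\mathrm{vec}(q)}$ for the entrywise $\ell_q$-norm. The largest Euclidean row norm is $\|\cdot\|_{2\to\infty}$. The largest absolute column and row sums are $\|\cdot\|_{1\to1}$ and $\|\cdot\|_{\infty\to\infty}$. For an index set $S$, the map $\mathcal P_S$ sets the entries outside $S$ to zero. A variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\xi^2/\sigma^2}\le2$. Put $R=N+M$ and $\ell=\log R$. After rescaling $X$ and $\lambda_1$, we assume in (1) and (2) that $\|P\|=\|Q\|=1$.

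Section 2 describes the smoothing matrices. Section 3 states the results and outlines the proof, and Section 4 concludes. All proofs are in Appendix A.

## 2. Projected robust PCA with local smoothers

### 2.1 Interpolation matrices

The interpolation matrix $J_{2n}\in\mathbb R^{2n\times n}$ has row $2t$ equal to $e_t^\top$ and row $2t-1$ equal to $(e_{t-1}+e_t)^\top/2$, where $e_0:=e_1$. Its weighted version has arbitrary weights in place of the two halves in rows $3,5,\dots$. Both belong to the following class, which is invariant under rescaling.

**Definition 1.** Let $b,k\ge1$ be integers and $N=kn$. A matrix $P\in\mathbb R^{N\times n}$ of full column rank is *$b$-local* if $P_{it}=0$ whenever $|\lceil i/k\rceil-t|>b$, and $|P_{it}|\le b\,\sigma_{\min}(P)/\sqrt k$ for all $i,t$.

**Proposition 2.** *The identity is $1$-local, and every product $J_NJ_{N/2}\cdots J_{2n}$ is $2$-local. A weighted interpolation matrix whose weights have absolute value at most $w$, where $w\ge1$, is $\lceil2w\rceil$-local.*

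### 2.2 General $P$ and $Q$

Let $\pi$ be a partition of $\{1,\dots,N\}$ of *scale $k$*, meaning that every block has between $k$ and $2k$ elements. For $F\in\mathbb R^{N\times N}$ and $\|P\|=1$, define
$$\|F\|_\pi=\max_i\sum_{\tau\in\pi}|\tau|^{1/2}\|F_{i,\tau}\|,\qquad \Phi_j=(I-PP^\top)^jPP^+,\qquad \Lambda_\pi(P)=\sum_{j\ge0}\|\Phi_j\|_\pi .$$
Since $\|\Phi_j\|=(1-\sigma_{\min}^2(P))^j$, the series converges for every $P$ of full column rank. If $P$ has orthonormal columns and the blocks are singletons, then $\Lambda_\pi(P)=\|PP^\top\|_{\infty\to\infty}$, the Lebesgue constant of the projection.

**Proposition 3.** *If $P$ is $b$-local and $\pi$ consists of consecutive blocks of size $N/n$, then $\Lambda_\pi(P)$ is bounded by a function of $b$ alone.*

## 3. Main theoretical results

### 3.1 Technical preparations

Fix $\rho>0$; the natural choice is $\sqrt{M/N}$. Following Hsu et al. (2011), let
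$$\|H\|_\star=\max\{\rho\|H\|_{1\to1},\ \rho^{-1}\|H\|_{\infty\to\infty}\},$$
so that $\|H\|\le\|H\|_\star$. An index set is *$\alpha$-sparse* if it has at most $\rho\alpha$ elements in each row and at most $\alpha/\rho$ in each column. A matrix supported on such a set satisfies $\|H\|_\star\le\alpha\|H\|_{\mathrm{vec}(\infty)}$.

Let $U,V$ contain the singular vectors of $L_0$ for its nonzero singular values, and let $U_0,V_0$ be those of $X_0$. We use three assumptions.

* **(A1)** There are partitions $\pi_1,\pi_2$ of scales $k_1,k_2$ with $\Lambda_{\pi_1}(P)\le\Lambda$ and $\Lambda_{\pi_2}(Q)\le\Lambda$.
* **(A2)** $1\le r\le\min(n,m)$, $\ \max(\|U\|_{2\to\infty}^2,r/N)\le\rho\beta$ and $\max(\|V\|_{2\to\infty}^2,r/M)\le\beta/\rho$.
* **(A3)** $Y_0$ is supported in a fixed $\alpha$-sparse set $S$, where $1\le\rho\alpha\le M$ and $1\le\alpha/\rho\le N$. The entries of $E$ outside $S$ are independent, centered and $\sigma$-sub-Gaussian, and are jointly independent of $\mathcal P_S(Z)$.

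Assumption (A3) covers any deterministic $Y_0$ supported in $S$, with independent noise. Define
$$\epsilon=\min\Big\{\frac{\rho\alpha}M,\frac{\alpha}{\rho N}\Big\},\quad 
\vartheta=\log\frac e\epsilon+\frac{\ell}{\min(\rho\alpha,\alpha/\rho)},\quad 
\bar\beta=\beta+\frac{\sigma^2(r+\ell)}{\lambda_1^2}\Big(\frac1{\rho k_1}+\frac\rho{k_2}\Big). \tag{5}$$
We always have $\vartheta\le1+2\ell$. If $N=M$ and $\rho=1$, then $\vartheta\le2\log(e/\epsilon)$, because $\alpha\log(eN/\alpha)\ge\log(eN)$.

### 3.2 Main results

**Theorem 4.** *Assume (A1)–(A3). There are constants $K,C$, depending only on $\Lambda$, with the following property. If*
$$\lambda_1\ge K\big(\sigma\sqrt{n+m}+\alpha\lambda_2\big),\qquad \lambda_2\ge K\big(\sigma\sqrt\vartheta+\bar\beta\lambda_1\big), \tag{6}$$
*then with probability at least $1-R^{-10}$ the program (2) has a unique solution, $\operatorname{rank}(\hat X)\le Cr$, and*
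$$\begin{aligned}
\|\hat L-L_0\|_q&\le Cr^{1/q}\lambda_1\qquad(1\le q\le\infty),\\
\|\hat L-L_0\|_{2\to\infty}&\le C(\rho\bar\beta)^{1/2}\lambda_1,\\
\|\hat L-L_0\|_{\mathrm{vec}(\infty)}&\le C\bar\beta\lambda_1\le\lambda_2/2 .
\end{aligned} \tag{7}$$
*On the same event, $|(\hat Y-Y_0)_{ij}|\le|E_{ij}|+\tfrac32\lambda_2$ on $S$, and $|\hat Y_{ij}|\le(|E_{ij}|-\lambda_2/2)_+$ outside $S$.*

In particular, if also $\lambda_2\ge2\|E\|_{\mathrm{vec}(\infty)}$, then $\hat Y$ is supported in $S$ and $\|\hat Y-Y_0\|_{\mathrm{vec}(\infty)}\le2\lambda_2$.

Call $L_0$ *$\mu$-incoherent*, where $\mu\ge1$, if $\|U\|^2_{2\to\infty}\le\mu r/N$ and $\|V\|^2_{2\to\infty}\le\mu r/M$.

**Corollary 5.** *Let $P,Q$ be $b$-local and let $L_0$ be $\mu$-incoherent. Assume (A3) with $\rho=\sqrt{M/N}$ and $\alpha=\epsilon\sqrt{NM}$, so that at most a fraction $\epsilon$ of each row and column is corrupted. If $\epsilon\mu r\le1/(3K^2)$, then the penalties*
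$$\lambda_1=3K^2\sigma\big(\sqrt{n+m}+\epsilon\sqrt{NM\vartheta}\big),\qquad\lambda_2=K\big(\sigma\sqrt\vartheta+\bar\beta\lambda_1\big)$$
*satisfy (6), with $\beta=\mu r/\sqrt{NM}$, $k_1=N/n$ and $k_2=M/m$. With probability at least $1-R^{-10}$,*
$$\|\hat L-L_0\|_q\lesssim\sigma r^{1/q}\big(\sqrt{n+m}+\epsilon\sqrt{NM\vartheta}\big),\qquad
\|\hat L-L_0\|_{\mathrm{vec}(\infty)}\lesssim\sigma\Big\{(\mu r+\ell)\sqrt{\frac{n+m}{NM}}+\epsilon\mu r\sqrt\vartheta\Big\}.$$
*The constants depend only on $b$.*

The next theorem applies to all estimators.

**Theorem 6.** *Let $P=Q$ be $b$-local. There are $c,C>0$, depending only on $b$, with the following property. Suppose that $\mu\ge C$, $C\mu r\le n$, $\epsilon\mu r\le1/2$ and $\epsilon N\ge C\log N$. Consider all instances of (1) in which $L_0$ is $\mu$-incoherent of rank at most $r$, $Y_0$ is deterministic with at most $\epsilon N$ nonzero entries in each row and column, and $E$ has independent centered $\sigma$-sub-Gaussian entries. For every estimator $\tilde L$ and every $1\le q\le\infty$, there is an instance on which*
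$$\|\tilde L-L_0\|_q\ge c\,\sigma r^{1/q}\Big(\sqrt n+\epsilon N\sqrt{\log\tfrac1{\epsilon r}}\Big)$$
*with probability at least $1/4$. If $\mu r\le\sqrt n$, the same is true of the inequality*
$$\|\tilde L-L_0\|_{\mathrm{vec}(\infty)}\ge c\,\sigma\mu r\Big(\frac{\sqrt n}N+\epsilon\sqrt{\log\tfrac1{\epsilon\mu r}}\Big).$$

This class contains the class for $r=1$. In the range common to the two results, the spectral bound of Corollary 5 is therefore optimal up to a constant, including its logarithm. The other Schatten bounds are optimal when $r\le\epsilon^{-1+\delta}$ for a fixed $\delta>0$, and are always within a factor $O(\sqrt{\log 2r})$. The entrywise bound is optimal when $\log N\le\mu r\le\min(\sqrt n,\epsilon^{-1+\delta})$.

We now drop (A1)–(A3). Let $\alpha$ be the smallest number for which $\operatorname{supp}(Y_0)$ is $\alpha$-sparse, and let $s=|\operatorname{supp}(Y_0)|$. Let $\mathcal P_{\mathcal T}(F)=F-(I-UU^\top)F(I-VV^\top)$, and put
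$$\beta=\rho^{-1}\|U\|_{2\to\infty}^2+\rho\|V\|_{2\to\infty}^2+\|U\|_{2\to\infty}\|V\|_{2\to\infty},\qquad e_\infty=\|E\|_{\mathrm{vec}(\infty)}+\|\mathcal P_{\mathcal T}E\|_{\mathrm{vec}(\infty)},$$
$$\Gamma=(P^+)^\top U_0V_0^\top Q^+,\qquad\gamma=\|\Gamma\|_{\mathrm{vec}(\infty)},\qquad\kappa^{-1}=\sigma_{\min}(P)\sigma_{\min}(Q).$$

**Theorem 7.** *Let $P,Q$ have full column rank, let $E$ be arbitrary and let $\lambda_1,\lambda_2>0$. Suppose that, for some $c_*>1$,*
$$\alpha\beta<1,\qquad\lambda_1\ge c_*(\alpha\theta+\|E\|),\qquad\lambda_2\ge c_*(\theta-\lambda_2+e_\infty),\qquad\text{where }\theta=\frac{\lambda_2+\gamma\lambda_1+e_\infty}{1-\alpha\beta}. \tag{8}$$
*Let $\eta=(1-1/c_*)/2$. Every solution of (2) satisfies*
$$\|\hat L-L_0\|_*\le\frac{6\kappa^2}{\eta^2}\,r\lambda_1\Big\{1+\big(\|U\|_{2\to\infty}+\|V\|_{2\to\infty}\big)\frac{\lambda_1}{\lambda_2}\Big\},\qquad
\|\hat Y-Y_0\|_{\mathrm{vec}(1)}\le2s\lambda_2+\frac{6\kappa^2r\lambda_1^2}{\eta^2\lambda_2}.$$

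Conditions (8) are the three conditions of Feng and Wang, rearranged, with one difference. They use $\|\mathcal P_{\mathcal T}\Gamma\|_{\mathrm{vec}(\infty)}$ in place of $\gamma$, and the two agree when $P$ or $Q$ has orthonormal columns. Their nuclear norm bound has a term of order $r^{3/2}\lambda_1^2/\lambda_2$. For square $\mu$-incoherent matrices, Theorem 7 multiplies it by $\sqrt{\mu/N}$. Our bound for $\hat Y$ has the same order as theirs. Neither of our bounds needs their implicitly defined constants $\eta_1,\eta_2$.

**Proposition 8.** *Let $N=M$ be even, let $4\le d\le N/100$ be an integer, and let $8d\lambda_2\le\lambda_1\le N\lambda_2/10$. There is an instance with $E=0$, $r=\mu=1$, orthonormal columns in $P$ and $Q$, and $d$ outliers in each row and column, for which (8) holds with $c_*=2$, $\rho=1$, and every solution satisfies*
$$\|\hat L-L_0\|\ge\tfrac18\,d\lambda_2\big(1+d/\sqrt N\big).$$

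For $\lambda_1\asymp d\lambda_2$ this matches Theorem 7. If $d$ is a small constant times $N$ and $\sigma$ is small, then (6) can be satisfied while the error has order $\sqrt N\lambda_1$. So the constants in Theorem 4 cannot be independent of $P$ and $Q$.

### 3.3 Outline of proof

The earlier proofs construct a dual certificate at $X_0$. We instead show that the solution itself is incoherent, in two steps. Write
$$A=P^\top P,\quad B=Q^\top Q,\quad |F|_P=\|PF\|_{2\to\infty},\quad|F|_Q=\|QF\|_{2\to\infty}.$$
In Theorems 9 and 10 and their proofs, $\lesssim$ and $C$ hide constants depending only on $\Lambda$.

The first step is deterministic. The optimality condition gives a Sylvester equation in which the singular values of $\hat X$ appear only through a positive semidefinite coefficient. This is why their sizes do not matter.

**Theorem 9 (Transfer of incoherence).** *Assume (A1). There is $c_0\in(0,1/8]$, depending only on $\Lambda$, with the following property. Let $\hat X,W,H$ be any matrices such that, with $D=\hat X-X_0$,*
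$$G:=P^\top(W+H)Q-ADB\in\partial\|\hat X\|_*,\qquad\|P^\top WQ\|\le\tfrac18,\qquad\|H\|_\star\le c_0 .$$
*Let $\hat V$ be an orthonormal basis of $\ker(I-G^\top G)$, and let $\hat U=G\hat V$.*

*(i) We have $\|D\|\lesssim1$ and $\|D\|_F\lesssim\sqrt r$. At most $Cr$ singular values of $G$ exceed $1/2$, so $\operatorname{rank}(\hat X)\le Cr$.*

*(ii) Let $\nu_1=\rho\nu_2>0$. Suppose that $\|U\|_{2\to\infty}$ and $|P^\top WQ\hat V|_P$ are at most $\nu_1$, and that $\|V\|_{2\to\infty}$ and $|Q^\top W^\top P\hat U|_Q$ are at most $\nu_2$. Then*
$$|\hat U|_P+|D|_P\lesssim\nu_1,\qquad|\hat V|_Q+|D^\top|_Q\lesssim\nu_2,\qquad\|PDQ^\top\|_{\mathrm{vec}(\infty)}\lesssim\nu_1\nu_2 .$$

The second step verifies the hypothesis of (ii), in which $\hat V$ depends on $W$. Let $\psi$ clip each entry to $[-\lambda_2,\lambda_2]$. Minimizing (2) over $Y$ turns the loss into the Huber loss with derivative $\psi$; see, for example, Wong and Lee (2017).

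**Theorem 10 (Clipped noise).** *Assume (A1) and (A2), and let $\Xi=Z-L_0$ have independent entries. Put $H_0=\mathbb E\psi(\Xi)$, and suppose that the entries of $\psi(\Xi)-H_0$ are $\sigma$-sub-Gaussian. There is $K_0$, depending only on $\Lambda$, with the following property. Suppose that*
$$\lambda_1\ge K_0\big(\sigma\sqrt{n+m+\ell}+\|H_0\|_\star\big),\qquad\lambda_2\ge K_0\bar\beta\lambda_1,\qquad\alpha\bar\beta\le K_0^{-2}.$$
*Then, outside an event of probability at most $R^{-11}$, whenever $S(\Xi):=\{(i,j):|\Xi_{ij}|>\lambda_2/2\}$ is $\alpha$-sparse, the solution of (2) is unique, $\operatorname{rank}(\hat X)\le Cr$, and (7) holds.*

The proof uses the leave-one-out idea (Zhong and Boumal, 2018; Ding and Chen, 2020; Chen et al., 2021), applied here to blocks of rows and directly to a convex program. We compare the solution with that of an arbitrary well-behaved data set which agrees with ours outside one block. The comparison problem then needs no separate analysis.

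Theorem 10 also shows why the outlier term is absent in the random-sign model of Chen et al. (2021). There the entries of $\Xi$ are symmetric, so $H_0=0$.

## 4. Conclusions and future work

For local smoothers, the PRPCA program attains the minimax spectral rate under sub-Gaussian noise and arbitrary outlier values, and its error is controlled in every entry. No condition on the singular values is needed. For general $P$ and $Q$ the same program can lose a factor of order $\sqrt N$.

Several questions remain. Theorem 4 does not allow the outlier locations to be chosen after the noise is seen, although Theorem 7 does. The lower bounds are proved only for square matrices, and they leave a logarithmic gap at large rank. Their outlier term uses non-Gaussian noise, so we do not claim that it is optimal when the noise is known to be Gaussian. Finally, the penalties depend on $\sigma$, $\epsilon$, $\mu$ and $r$, and an adaptive choice would be useful.

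## Appendix A

We prove Propositions 2 and 3 first, then Theorems 9 and 10, then Theorem 4 and Corollary 5. Theorem 6, Theorem 7 and Proposition 8 come last.

### Proof of Proposition 2

The identity is immediate. A weighted interpolation matrix has $k=2$ and contains $I_n$ as a submatrix, so $\sigma_{\min}\ge1$ and the claim follows.

For the product $P$, induction on the number of factors shows that row $(t-1)k+j$ is $(1-j/k)e_{t-1}^\top+(j/k)e_t^\top$ for $1\le j\le k$. The function $f(u)=((1-u)x_{t-1}+ux_t)^2$ is convex, so the trapezoid rule overestimates its integral. Hence
$$\sum_{j=1}^kf(j/k)\ge\tfrac k3(x_{t-1}^2+x_{t-1}x_t+x_t^2)+\tfrac12(x_t^2-x_{t-1}^2)\ge\tfrac k4x_t^2+\tfrac12(x_t^2-x_{t-1}^2).$$
Sum over $t\ge2$ and add $kx_1^2$ for the first block. This gives $\|Px\|^2\ge k\|x\|^2/4$. All entries of $P$ lie in $[0,1]$, so $P$ is $2$-local. ∎

### Proof of Proposition 3

We use the usual polynomial argument for band matrices (cf. Demko et al., 1984). The inequality $1=\|P\|^2\le\|P\|_{1\to1}\|P\|_{\infty\to\infty}$ gives $\sigma_{\min}(P)\ge1/\{b(2b+1)\}$. So $T=I-P^\top P$ satisfies $\|T\|\le1-\{b(2b+1)\}^{-2}$.

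A row of $PT^lP^\top$ meets at most $4b(l+1)+1$ blocks and has norm at most $b\sqrt{(2b+1)/k}\,\|T\|^l$. Since $\Phi_j=\sum_{l\ge j}PT^lP^\top$, the Cauchy–Schwarz inequality gives
$$\Lambda_\pi(P)\le b\sqrt{2b+1}\sum_{l\ge0}(l+1)\sqrt{4b(l+1)+1}\,\|T\|^l .\qquad∎$$

### Three lemmas

Let $T=I-A$. For $\tau\in\pi_1$, let $P_\tau$ be $P$ with the rows outside $\tau$ set to zero, and let $\Pi_\tau$ be the orthogonal projector onto its range. Let $\mathcal A_\tau$ be the set of nonzero columns of $P_\tau P^\top$, normalized to unit length. There are at most $N$ of them. They are supported in $\tau$ and lie in the range of $\Pi_\tau$. A maximum over an empty set is zero.

Every statement below has a transposed version, in which $(P,k_1,\rho)$ and $(Q,k_2,1/\rho)$ are exchanged. We often use $|FF'|_P\le|F|_P\|F'\|$.

**Lemma 11.** *Under (A1), the following hold for all conformable $F$ and $H$.*

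*(a) $\|A^{-1}\|\le\Lambda$ and $\sum_{j\ge0}|T^jF|_P\le\Lambda|F|_P$. Hence $|AF|_P$ and $|A^{-1}F|_P$ are at most $\Lambda|F|_P$.*

*(b) $|P^\top HQF|_P\le\Lambda\rho\|H\|_\star|F|_Q$.*

*(c) $|P^\top F|_P\le\Lambda k_1^{-1/2}\max_\tau\max_{a\in\mathcal A_\tau}\|a^\top F\|$.*

*(d) $\|P_\tau F\|_F\le\sqrt{2k_1}\,|F|_P$ and $\|P_\tau^\top F\|_F\lesssim\max_{a\in\mathcal A_\tau}\|a^\top F\|$.*

*Proof.* Each $\Phi_j$ is symmetric, so $\|\Phi_j\|\le\|\Phi_j\|_{\infty\to\infty}\le\|\Phi_j\|_{\pi_1}$. Summing over $j$ gives $\sigma_{\min}^{-2}(P)\le\Lambda$. The rest of (a) follows from $PT^j=\Phi_jP$, $A=I-T$ and $A^{-1}=\sum_jT^j$.

Next, $PP^\top=\Phi_0-\Phi_1$, so $\|PP^\top\|_{\infty\to\infty}\le\|PP^\top\|_{\pi_1}\le\Lambda$. This gives (b). It also gives $\sum_\tau\|(PP^\top)_{i,\tau}\|\le\Lambda k_1^{-1/2}$. Splitting row $i$ of $PP^\top$ into blocks proves (c).

The first bound in (d) is immediate. Every row of $PP_\tau^\top$ is zero or a multiple of some $a^\top$ with $a\in\mathcal A_\tau$. Therefore
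$$\|P_\tau^\top F\|_F\le\sqrt\Lambda\,\|PP_\tau^\top F\|_F\le\sqrt\Lambda\,\|P_\tau P^\top\|_F\max_{a\in\mathcal A_\tau}\|a^\top F\|.$$
Finally, $\|P_\tau P^\top\|_F^2\le|\tau|\Lambda^2/k_1\le2\Lambda^2$. ∎

**Lemma 12.** *Under (A1), if $AF\Sigma+F=F_0$ and $\Sigma$ is symmetric positive semidefinite, then $|F|_P\le\Lambda|F_0|_P$.*

*Proof.* Let $p=P^\top e_i$ and $\Omega=\sum_{j\ge0}T^jpp^\top T^j\succeq pp^\top$. This matrix solves the discrete Lyapunov equation $\Omega-T\Omega T=pp^\top$. Equivalently,
$$A\Omega+\Omega A=pp^\top+A\Omega A\succeq0 .$$
Thus $\langle\Omega F,AF\Sigma\rangle=\frac12\operatorname{tr}\{(A\Omega+\Omega A)F\Sigma F^\top\}\ge0$. Taking the inner product of the equation with $\Omega F$ gives $\|\Omega^{1/2}F\|_F\le\|\Omega^{1/2}F_0\|_F$. By Lemma 11(a),
$$\|p^\top F\|\le\|\Omega^{1/2}F_0\|_F\le\sum_j\|p^\top T^jF_0\|\le\Lambda|F_0|_P .\qquad∎$$

**Lemma 13.** *Let $W$ have independent centered $\sigma$-sub-Gaussian entries. Let $F,F'$ be fixed matrices of norm at most one and ranks at most $d,d'$. With probability at least $1-R^{-20}$, we have $\|F^\top WF'\|\le C\sigma\sqrt{d+d'+\ell}$, where $C$ is absolute.*

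*Proof.* For fixed unit vectors $x,y$, the variable $x^\top Wy$ is $C\sigma$-sub-Gaussian. Take a union bound over $1/4$-nets of the unit spheres of the two ranges, which have sizes at most $9^d$ and $9^{d'}$. This is the argument of Vershynin (2018, Theorem 4.4.5). ∎

### Proof of Theorem 9

Let $\tilde W=P^\top(W+H)Q$, so that $\|\tilde W\|\le1/4$. Since $G\in\partial\|\hat X\|_*$, we have $\|G\|\le1$ and $\hat X=\hat U\hat\Sigma\hat V^\top$ for some symmetric $\hat\Sigma\succeq0$. Put $\Pi_0=U_0U_0^\top$.

(i) The identity $D=A^{-1}(\tilde W-G)B^{-1}$ gives $\|D\|\lesssim1$. Let $D_\perp=(I-\Pi_0)D(I-V_0V_0^\top)$. Then
$$\langle G,D\rangle\ge\|\hat X\|_*-\|X_0\|_*\ge\|D_\perp\|_*-\|D-D_\perp\|_*.$$
Since $D-D_\perp$ has rank at most $2r$,
$$\Lambda^{-2}\|D\|_F^2\le\langle ADB,D\rangle=\langle\tilde W-G,D\rangle\le\tfrac54\|D-D_\perp\|_*\le\tfrac54\sqrt{2r}\,\|D\|_F .$$
So $\|D\|_F\lesssim\sqrt r$. Weyl's inequality gives $\sigma_j(G)\le1/4+\|D\|_F/\sqrt j$, which proves the last claim.

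(ii) The range of $PU_0$ is the range of $U$. Hence $|U_0|_P\le\nu_1$ and $|\Pi_0F|_P\le\nu_1\|F\|$ for every $F$.

Let $\hat B=\hat V^\top B\hat V$, so that $\Lambda^{-1}I\preceq\hat B\preceq I$, and let $D_1=DB\hat V$. From $G\hat V=\hat U$ and $(I-\Pi_0)X_0=0$ we get
$$AD_1+\hat U=\tilde W\hat V,\qquad(I-\Pi_0)D_1=(I-\Pi_0)\hat U\hat\Sigma\hat B . \tag{9}$$
With $F=(I-\Pi_0)\hat U\hat B^{-1/2}$, these identities give
$$AF(\hat B^{1/2}\hat\Sigma\hat B^{1/2})+F=(\tilde W\hat V-A\Pi_0D_1-\Pi_0\hat U)\hat B^{-1/2}.$$
By Lemma 12, Lemma 11(a,b) and $\|D_1\|\lesssim1$,
$$|\hat U|_P\le\nu_1+|F|_P\lesssim\nu_1+|\tilde W\hat V|_P\lesssim\nu_1+c_0\rho|\hat V|_Q .$$
The transposed argument gives $|\hat V|_Q\lesssim\nu_2+c_0\rho^{-1}|\hat U|_P$. For small $c_0$ the two inequalities imply $|\hat U|_P\lesssim\nu_1$ and $|\hat V|_Q\lesssim\nu_2$. The first identity in (9) then gives $|D_1|_P\lesssim\nu_1$.

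By the second identity in (9), $(I-\Pi_0)D=F_1\hat V^\top$, where $F_1=(I-\Pi_0)D_1\hat B^{-1}$ and $|F_1|_P\lesssim\nu_1$. Hence $|D|_P\le|F_1|_P+\nu_1\|D\|\lesssim\nu_1$. In the same way, $D(I-V_0V_0^\top)=\hat UF_2^\top$ with $|F_2|_Q\lesssim\nu_2$, and $|D^\top|_Q\lesssim\nu_2$. Finally,
$$D=F_1\hat V^\top+(\Pi_0\hat U)F_2^\top+(\Pi_0DV_0)V_0^\top .$$
Apply $\|PFF'^\top Q^\top\|_{\mathrm{vec}(\infty)}\le|F|_P|F'|_Q$ to each of the three terms. ∎

### Proof of Theorem 10

By homogeneity we may take $\lambda_1=1$. We will choose $z\ge5$ depending only on $\Lambda$, and then $K_0$ large in terms of $z$ and $\Lambda$. In Steps 1–5, implicit constants depend on neither $z$ nor $K_0$. Put
$$\nu_1=(\rho\bar\beta)^{1/2},\qquad\nu_2=(\bar\beta/\rho)^{1/2},\qquad\chi_j=\sqrt{k_j}\,\nu_j .$$
By (5) and (A2), $\sigma\sqrt{r+\ell}\le\chi_j$ and $R\chi_j\ge R\nu_j\ge1$.

**Step 1: auxiliary programs.** In Steps 1–4, $\Xi$ is an arbitrary deterministic matrix, $H_0$ is held fixed, and $W=\psi(\Xi)-H_0$. Let $u_0=K_0\bar\beta/2$, so that $u_0\le\lambda_2/2$ and $\alpha u_0\le1/K_0$. Write $\bar u$ for $u$ clipped to $[-u_0,u_0]$, and set
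$$h_{ij}(u)=\bar u+\psi(\Xi_{ij}-\bar u)-\psi(\Xi_{ij}),\qquad g_{ij}(u)=u-h_{ij}(u).$$
Both functions are nondecreasing, $1$-Lipschitz and zero at the origin. Moreover $|h_{ij}|\le u_0$, and $h_{ij}\equiv0$ outside $S(\Xi)$. They act on matrices entrywise.

For $t\in[0,1]$, consider the convex and coercive problem
$$\min_X\ \sum_{i,j}\int_0^{\Delta_{ij}}g_{ij}(u)\,du-\langle tW+H_0,\Delta\rangle+\|X\|_*,\qquad\Delta=P(X-X_0)Q^\top. \tag{10}$$
Until the end of the proof, $\hat X$ denotes a minimizer of (10), with $D=\hat X-X_0$ and $\Delta=PDQ^\top$. It satisfies
$$G:=P^\top\{tW+H_0-g(\Delta)\}Q\in\partial\|\hat X\|_* .$$

Let $\omega=C/K_0$, with $C$ from Lemma 13. Call $\Xi$ *admissible* if $S(\Xi)$ is $\alpha$-sparse and
$$\|P^\top WQ\|\le\omega,\qquad\|\Pi_\tau WQ\|\le\omega\quad(\tau\in\pi_1), \tag{11}$$
together with the transposed bounds for $\pi_2$. For admissible $\Xi$, Theorem 9 applies with $tW$ and $H=H_0+h(\Delta)$, because $\|H\|_\star\le2/K_0$.

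Let $(\Xi',t')$ be a second pair, and mark its associated objects with primes. Primes never denote derivatives. Monotonicity of the subdifferential gives $\langle G-G',\hat X-\hat X'\rangle\ge0$. Together with the properties of $g$, this yields
$$\begin{aligned}
\max\big\{\|g(\Delta)-g(\Delta')\|_F^2,\ \|\mathcal P_{S(\Xi)^c}(\Delta-\Delta')\|_F^2\big\}
&\le\langle g(\Delta)-g(\Delta'),\Delta-\Delta'\rangle\\
&\le\langle tW-t'W'+g'(\Delta')-g(\Delta'),\Delta-\Delta'\rangle .
\end{aligned} \tag{12}$$

**Step 2: a continuous statistic.** Let $\Xi'=\Xi$ be admissible. Theorem 9(i) gives $\|\hat X-\hat X'\|_*\lesssim r$, so the right side of (12) is at most $C\omega r|t-t'|$. For large $K_0$, therefore,
$$\|G-G'\|\le2\sqrt{R|t-t'|}.$$
In particular, $G$ does not depend on the choice of minimizer.

For $a\in\mathcal A_\tau$ define
$$d(y)=R\|(I-G^\top G)y\|,\qquad\zeta_a(\Xi,t)=\max_{\|y\|\le1}\big\{\chi_1^{-1}\,t\,a^\top WQy-d(y)\big\}.$$
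Define the transposed statistics with $\chi_2$ and $I-GG^\top$. Let $\zeta(\Xi,t)$ be the maximum of all these statistics. Then $\zeta(\Xi,0)=0$, and
$$|\zeta(\Xi,t)-\zeta(\Xi,t')|\le R|t-t'|+4R\sqrt{R|t-t'|}\le5\qquad\text{if }|t-t'|\le R^{-3}. \tag{13}$$
Call $(\Xi,t)$ *good* if $\Xi$ is admissible and $\zeta(\Xi,t)\le2z$. In Steps 3 and 4, $t$ is fixed and we write $W$ for $tW$. The bounds (11) remain valid.

**Step 3: properties of good pairs.** For a good pair and $\|y\|\le1$, the definition and Lemma 11(c) give
$$|a^\top WQy|\le(2z+d(y))\chi_1,\qquad|P^\top WQy|_P\le\Lambda(2z+d(y))\nu_1. \tag{14}$$
The function $d$ vanishes on the range of $\hat V$. Theorem 9(ii), used with $2\Lambda z\nu_j$ in place of $\nu_j$, now gives
$$|\hat U|_P+|D|_P\lesssim z\nu_1,\qquad|\hat V|_Q+|D^\top|_Q\lesssim z\nu_2,\qquad\|\Delta\|_{\mathrm{vec}(\infty)}\lesssim z^2\bar\beta. \tag{15}$$

Next let $\|y\|\le1$ and $x=Gy$. Then $\|x\|\le1$ and $R\|(I-GG^\top)x\|\le d(y)$. Substitute $G=P^\top(W+H)Q-ADB$ into $x=Gy$ and into the first term of $y=G^\top x+(I-G^\top G)y$. By (14), its transpose, (15), Lemma 11 and $1/R\le\nu_2$,
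$$|x|_P\lesssim(z+d(y))\nu_1+K_0^{-1}\rho|y|_Q,\qquad|y|_Q\lesssim(z+d(y))\nu_2+K_0^{-1}\rho^{-1}|x|_P .$$
For large $K_0$ it follows that
$$|Gy|_P\lesssim(z+d(y))\nu_1 . \tag{16}$$

Now let $(\Xi,t)$ and $(\Xi',t)$ both be good, and put $\delta=\hat X-\hat X'$. Since $(I-\hat U\hat U^\top)\delta=-(I-\hat U\hat U^\top)\hat X'$, we can write
$$\delta=\hat UF_1+F_2\hat V'^\top,\qquad F_1=\hat U^\top\delta,\quad F_2=(I-\hat U\hat U^\top)\delta\hat V', \tag{17}$$
where $\|F_1\|_F,\|F_2\|_F\le\|\delta\|_F$. Each column of $S(\Xi)$ has at most $\alpha/\rho$ elements, so
$$\|\mathcal P_{S(\Xi)}(P\hat UF_1Q^\top)\|_F^2\le(\alpha/\rho)|\hat U|_P^2\|F_1Q^\top\|_F^2\lesssim z^2\alpha\bar\beta\|\delta\|_F^2.$$
Counting by rows gives the same bound for the second term of (17). Since $\alpha\bar\beta\le K_0^{-2}$ and $\|P\delta Q^\top\|_F\ge\|\delta\|_F/\Lambda$, for large $K_0$ we obtain
$$\|\delta\|_F\lesssim\|\mathcal P_{S(\Xi)^c}(\Delta-\Delta')\|_F . \tag{18}$$
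Taking $\Xi'=\Xi$ in (12) and (18) shows that (10) has a unique minimizer for every good pair.

**Step 4: changing one block.** Let $(\Xi,t)$ and $(\Xi',t)$ be good, and suppose that $\Xi$ and $\Xi'$ agree outside the rows in $\tau$. Put
$$G''=G'-P_\tau^\top W'Q.$$
Let $\Pi$ project onto the span of $\hat V'$ and the right singular vectors of $G''$ with singular value above $3/4$. This projector depends only on $(\Xi',t,\tau)$. Since $\|G''-G'\|\le\omega\le1/4$, Theorem 9(i) gives $\operatorname{rank}(\Pi)\lesssim r$. We claim that
$$\max_{a\in\mathcal A_\tau}\zeta_a(\Xi,t)\le\tfrac54w+\tfrac14z,\qquad\text{where }w=\chi_1^{-1}\max_{a\in\mathcal A_\tau}\|a^\top WQ\Pi\|. \tag{19}$$

Lemma 11(d), (11), (15), and (14) for the primed pair give
$$\begin{aligned}
\|\hat U^\top P_\tau^\top(W-W')Q\|_F&\le2\omega\|P_\tau\hat U\|_F\lesssim z\chi_1,\\
\|P_\tau^\top(W-W')Q\hat V'\|_F&\lesssim(w+z)\chi_1,\\
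\|g'(\Delta')-g(\Delta')\|_F&\le\|P_\tau D'\|_F\lesssim z\chi_1 .
\end{aligned}$$
For the last line, note that $g=g'$ outside the rows in $\tau$, and that $g_{ij}(u)$ and $g'_{ij}(u)$ both lie between $0$ and $u$.

By (17), the right side of (12) is thus at most $C(w+z)\chi_1\|\delta\|_F$. Then (18) gives $\|\delta\|_F\lesssim(w+z)\chi_1$. Consequently
$$G-G''=P_\tau^\top WQ-P^\top\{g(\Delta)-g'(\Delta')\}Q,\qquad\|g(\Delta)-g'(\Delta')\|_F\lesssim(w+z)\chi_1 .$$

Fix $\|y\|\le1$. By Lemma 11(d), (14) and (16),
$$\|P_\tau^\top WQy\|\lesssim(z+d(y))\chi_1,\qquad\|Q^\top W^\top P_\tau Gy\|\le\omega\|P_\tau Gy\|\lesssim(z+d(y))\chi_1 .$$
Insert these estimates into
$$I-G''^\top G''=(I-G^\top G)+(G-G'')^\top G+G''^\top(G-G'').$$
Since $\|G''\|\le2$ and $1/R\le\chi_1$, the definition of $\Pi$ gives
$$\tfrac7{16}\|(I-\Pi)y\|\le\|(I-G''^\top G'')y\|\lesssim(w+z+d(y))\chi_1 .$$
For $a\in\mathcal A_\tau$ and large $K_0$, therefore,
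$$a^\top WQy\le w\chi_1+\omega\|(I-\Pi)y\|\le\chi_1\big\{w+\tfrac14(w+z+d(y))\big\}.$$
This proves (19).

**Step 5: probability.** Now let $\Xi$ be random. Fix $t$ and $\tau$, and condition on the rows of $\Xi$ outside $\tau$. If no choice of the remaining rows makes $(\Xi,t)$ good, the event in (20) below has conditional probability zero. Otherwise, fix one such choice $\Xi'$.

The projector $\Pi$ of Step 4 is now deterministic. By Lemma 13,
$$\max_{a\in\mathcal A_\tau}\|a^\top WQ\Pi\|\le C\sigma\sqrt{r+\ell}\le C\chi_1$$
with conditional probability at least $1-R^{-19}$. Choose $z=\max(5,2C)$. On this event $w\le z/2$, and the right side of (19) is less than $z$. Hence
$$\mathbb P\Big\{(\Xi,t)\text{ is good and }\max_{a\in\mathcal A_\tau}\zeta_a(\Xi,t)>z\Big\}\le R^{-19}. \tag{20}$$
The event in (20) is semialgebraic in $\Xi$ and does not refer to $\Xi'$. So Fubini's theorem applies, and no measurable choice of $\Xi'$ is needed.

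Take a union bound over the at most $R$ row and column blocks and over $t\in\{R^{-3},2R^{-3},\dots,1\}$. Use Lemma 13 also for (11) and its transposes. Outside an event of probability at most $R^{-15}+(R+1)R^{-20}\le R^{-11}$, the following holds: if $S(\Xi)$ is $\alpha$-sparse, then $\Xi$ is admissible and no grid point has $z<\zeta(\Xi,t)\le2z$. Starting from $\zeta(\Xi,0)=0$, induction with (13) gives $\zeta(\Xi,1)\le z$.

**Step 6: return to (2).** At $t=1$, (15) gives $\|\Delta\|_{\mathrm{vec}(\infty)}\le Cz^2\bar\beta<u_0\le\lambda_2/2$ for large $K_0$. For $|u|<u_0$ we have
$$(W+H_0)_{ij}-g_{ij}(u)=\psi(\Xi_{ij}-u).$$
Near $\hat X$, the objective of (10) therefore differs by a constant from the objective of (2) minimized over $Y$. Both objectives are convex, and $\hat X$ is the unique minimizer of (10). It is thus the unique minimizer in (2) as well, and it determines
$$\hat Y=\Xi-\Delta-\psi(\Xi-\Delta). \tag{21}$$
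The rank and Schatten bounds follow from Theorem 9(i). The other bounds in (7) follow from (15). ∎

### Proof of Theorem 4

Take $K\ge\max(20,9K_0)$ and condition on $\mathcal P_S(Z)$. The entries of $\Xi=Z-L_0$ are then independent, and those in $S$ are constant. Outside $S$,
$$\mathbb P(|E_{ij}|>\lambda_2/2)\le2e^{-K^2\vartheta/4}\le p:=e^{-K\vartheta}.$$
By Chernoff's bound, a given row has more than $\rho\alpha$ such entries with probability at most
$$\Big(\frac{eMp}{\rho\alpha}\Big)^{\rho\alpha}\le e^{-(K-1)\vartheta\rho\alpha}\le R^{-19}.$$
The same holds for columns. So $S(\Xi)$ is $2\alpha$-sparse with probability at least $1-R^{-18}$.

On $S$ we have $|(H_0)_{ij}|\le\lambda_2$. Outside $S$, since $E_{ij}$ is centered,
$$|(H_0)_{ij}|\le\mathbb E\,|E_{ij}|\mathbf 1\{|E_{ij}|>\lambda_2\}\le\sigma\sqrt p\le\epsilon\lambda_2.$$
Hence $\|H_0\|_\star\le2\alpha\lambda_2$. The entries of $\psi(\Xi)-H_0$ are $3\sigma$-sub-Gaussian.

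By (5),
$$\alpha^2\vartheta\ge\ell\max(\rho\alpha,\alpha/\rho)\ge\ell. \tag{22}$$
Thus (6) implies $\sigma\sqrt\ell\le\alpha\lambda_2$ and $\alpha\bar\beta\le K^{-2}$. Replacing $\sigma$ by $3\sigma$ multiplies $\bar\beta$ by at most $9$. Theorem 10 therefore applies with $(2\alpha,3\sigma)$ in place of $(\alpha,\sigma)$, and it gives uniqueness, the rank bound and (7). The bounds on $\hat Y$ follow from (21) and $\|\Delta\|_{\mathrm{vec}(\infty)}\le\lambda_2/2$. ∎

### Proof of Corollary 5

Proposition 3 gives (A1), and
$$\bar\beta=\frac1{\sqrt{NM}}\Big\{\mu r+\frac{\sigma^2(r+\ell)(n+m)}{\lambda_1^2}\Big\}.$$
By $\epsilon r\le1$ and (22),
$$\sigma^2\epsilon(r+\ell)(n+m)\le\sigma^2(n+m+2\alpha^2\vartheta)\le\frac{2\lambda_1^2}{9K^4}.$$
Hence $K^2\alpha\bar\beta\le\frac13+\frac29$. It follows that
$$K(\sigma\sqrt{n+m}+\alpha\lambda_2)\le\tfrac13\lambda_1+K^2\alpha\bar\beta\lambda_1\le\lambda_1.$$
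So (6) holds. Substituting $\lambda_1$ and $\bar\beta$ into (7) gives the stated bounds. ∎

### Proof of Theorem 6

It suffices to prove the bound for each summand separately. Let $n'=\lfloor n/(2b+1)\rfloor$ and $C_b=2b^2(2b+1)$. The columns of $P$ with indices $(2b+1)j-b$, $1\le j\le n'$, have disjoint supports of size at most $N/n'$. Normalize them to form $O\in\mathbb R^{N\times n'}$. Its squared entries are at most $b^2n/N\le C_bn'/N$.

For $1\le h\le n'$, choose $h$ disjoint groups of $\lfloor n'/h\rfloor$ columns of $O$, and let $u_1,\dots,u_h$ be the normalized group sums. They have disjoint supports of size at most $N/h$, and squared entries at most $2C_bh/N$.

*The outlier terms.* We use a two-point contamination argument (cf. Chen et al., 2018). Let $L=\theta\sum_{t\le j}u_tu_t^\top$. Take $(j,h)=(r,r)$ for the Schatten norms, and $(j,h)=(1,\lfloor\mu r/(2C_b)\rfloor)$ for the entrywise norm. In both cases $L$ belongs to the class.

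Let $p=\epsilon h/2\le1/4$, let $\xi_{il}$ be independent Bernoulli$(p)$ variables, and set $Z_{il}=\xi_{il}L_{il}/p$. Each $\xi_{il}$ is $\{\log(1/p)\}^{-1/2}$-sub-Gaussian, and $|L_{il}|/p\le4C_b\theta/(\epsilon N)$. Take $\theta=c\sigma\epsilon N\sqrt{\log(1/p)}$ with $c$ small. Then $Z-L$ is an allowed noise matrix, so $Z$ is the data of an instance with $L_0=L$ and $Y_0=0$.

Each row and column of $Z$ has at most $\epsilon N/2$ nonzero entries in expectation. With probability at least $1-2Ne^{-\epsilon N/6}\ge3/4$, all of them have at most $\epsilon N$. Every such realization is also the data of the instance $L_0=0$, $Y_0=Z$, $E=0$.

Suppose an estimator had error below half the norm of $L$ with probability above $3/4$ on every instance. On the data $Z$, it would be that close to $L$ with probability above $3/4$, and that close to $0$ with probability at least $9/16$. These events are disjoint, a contradiction. It remains to note that $\|L\|_q=r^{1/q}\theta$ in the first case and $\|L\|_{\mathrm{vec}(\infty)}\ge\theta h/N$ in the second.

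*The noise term in Schatten norms.* Take $Y_0=0$ and $E_{il}\sim N(0,\sigma^2/3)$. Let $V=(u_1,\dots,u_r)$, with $h=r$. When $r/n'$ is small, at least half of the matrices $\Omega\in\{\pm1\}^{n'\times r}$ have all singular values in $[\sqrt{n'}/2,2\sqrt{n'}]$ (Vershynin, 2018, Theorem 4.6.1). For these, $L_\Omega=c\sigma O\Omega V^\top$ is $4C_b$-incoherent.

By Hoeffding's inequality, a Hamming ball of radius $n'r/4$ contains at most a fraction $e^{-n'r/8}$ of the cube. Greedy selection thus gives at least $e^{n'r/8}/2$ such matrices with $\|\Omega-\Omega'\|_F^2\ge n'r$ for each pair. For these pairs,
$$\|\Omega-\Omega'\|_q\ge r^{1/q-1}\|\Omega-\Omega'\|_*\ge r^{1/q-1}\frac{\|\Omega-\Omega'\|_F^2}{\|\Omega-\Omega'\|}\ge\tfrac14r^{1/q}\sqrt{n'} .$$
The pairwise Kullback–Leibler divergences are at most $6c^2n'r$. Fano's inequality gives the claim for small $c$.

*The noise term in the entrywise norm.* Keep the same noise. Let $x,y\in\mathbb R^{n'}$ have first coordinate $a=(\mu r/C_b)^{1/2}$ and independent random signs elsewhere. The assumptions give $1\le a^2\le\sqrt{n'}$. The matrix $L=c\sigma n'^{-1/2}Oxy^\top O^\top$ belongs to the class, and $\|L\|_{\mathrm{vec}(\infty)}\ge c\sigma a^2\sqrt{n'}/N$.

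Compare the mixture over $(x,y)$ with the instance $L_0=0$. With independent copies $x',y'$, the chi-square divergence satisfies
$$1+\chi^2=\mathbb E\exp\big(3c^2\langle x,x'\rangle\langle y,y'\rangle/n'\big)\le\Big\{\mathbb E\exp\big(\tfrac32c^2\langle x,x'\rangle^2/n'\big)\Big\}^2 .$$
The variable $\langle x,x'\rangle/\sqrt{n'}$ is sub-Gaussian with an absolute constant, so the right side is at most $2$ for small $c$. The total variation distance is then at most $1/2$, and every test errs with probability at least $1/4$ under one of the two hypotheses. Thresholding $\|\tilde L\|_{\mathrm{vec}(\infty)}$ gives the claim. ∎

### Proof of Theorem 7

Let $S=\operatorname{supp}(Y_0)$, $D=\hat X-X_0$, $\Delta=PDQ^\top$ and $\Psi=\psi(Y_0+E-\Delta)$. Optimality gives $P^\top\Psi Q\in\lambda_1\partial\|\hat X\|_*$. Write $\Delta_\perp=\Delta-\mathcal P_{\mathcal T}\Delta$, and let $D_\perp$ be as in the proof of Theorem 9. Then $\Delta_\perp=(I-UU^\top)PD_\perp Q^\top(I-VV^\top)$, so $\|\Delta_\perp\|_*\le\|D_\perp\|_*$. Therefore
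$$\langle\Psi,\Delta\rangle\ge\lambda_1(\|\hat X\|_*-\|X_0\|_*)\ge\lambda_1\langle\Gamma,\Delta\rangle+\lambda_1\|\Delta_\perp\|_* . \tag{23}$$

Put
$$t_0=\theta-\lambda_2-\|E\|_{\mathrm{vec}(\infty)}=\|\mathcal P_{\mathcal T}E\|_{\mathrm{vec}(\infty)}+\gamma\lambda_1+\alpha\beta\theta,\qquad t=t_0+\eta\lambda_2,$$
and let $\phi(u)=\min(u^2,t|u|)$. Conditions (8) imply $t+\|E\|_{\mathrm{vec}(\infty)}\le\lambda_2$, $\alpha\beta<1/2$ and $\alpha\lambda_2\le\lambda_1$.

Outside $S$ we have $\Psi_{ij}\Delta_{ij}\le E_{ij}\Delta_{ij}-\phi(\Delta_{ij})$. On $S$ we have $\Psi_{ij}\Delta_{ij}\le(\lambda_2+t)|\Delta_{ij}|-\phi(\Delta_{ij})$. So, with $H=\mathcal P_S\{(\lambda_2+t)\operatorname{sgn}(\Delta)-E\}$,
$$\langle\Psi,\Delta\rangle\le\langle E+H,\Delta\rangle-\sum_{i,j}\phi(\Delta_{ij}). \tag{24}$$
Here $\|H\|_\star\le\alpha(\theta+\eta\lambda_2)$, and hence $\|E+H\|\le(1-\eta)\lambda_1$. Let $F=\mathcal P_{\mathcal T}(E+H)-\lambda_1\Gamma$. Combining (23) and (24) gives
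$$\sum_{i,j}\phi(\Delta_{ij})+\eta\lambda_1\|\Delta_\perp\|_*\le\langle F,\Delta\rangle .$$

Bounding the three terms of $\mathcal P_{\mathcal T}H$ separately gives $\|\mathcal P_{\mathcal T}H\|_{\mathrm{vec}(\infty)}\le\beta\|H\|_\star$, as in Hsu et al. (2011). Thus
$$\|F\|_{\mathrm{vec}(\infty)}\le t_0+\eta\lambda_2/2\le(1-\eta/2)t,\qquad\|F\|_F^2\le(\sqrt2+\kappa)^2r\lambda_1^2\le6\kappa^2r\lambda_1^2 .$$
Considering $|\Delta_{ij}|\le t$ and $|\Delta_{ij}|>t$ separately, we find $F_{ij}\Delta_{ij}\le(1-\eta/2)\phi(\Delta_{ij})+F_{ij}^2/2$. Hence
$$\sum_{i,j}\phi(\Delta_{ij})+2\lambda_1\|\Delta_\perp\|_*\le\mathcal E:=6\kappa^2r\lambda_1^2/\eta .$$

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the entries of magnitude at most $t$. Then $\|\Delta_1\|_F^2\le\mathcal E$ and $\|\Delta_2\|_{\mathrm{vec}(1)}\le\mathcal E/(\eta\lambda_2)$. Also $\|\mathcal P_{\mathcal T}(e_ie_j^\top)\|_*\le\|U\|_{2\to\infty}+\|V\|_{2\to\infty}$. It follows that
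$$\|\Delta\|_*\le\frac{\mathcal E}{2\lambda_1}+\sqrt{2r\mathcal E}+\big(\|U\|_{2\to\infty}+\|V\|_{2\to\infty}\big)\frac{\mathcal E}{\eta\lambda_2}.$$
Since $\eta<1/2$, this implies the first bound. The formula (21) holds for every solution of (2), and it gives $|(\hat Y-Y_0)_{ij}|\le2\lambda_2\mathbf 1\{(i,j)\in S\}+|(\Delta_2)_{ij}|$. Summing over $i,j$ proves the second bound. ∎

### Proof of Proposition 8

Let $w=(d/4,-d/4,1,-1,\dots,1,-1)^\top\in\mathbb R^N$, and take
$$P=\big(\mathbf 1/\sqrt N,\ w/\|w\|\big),\qquad Q=\mathbf 1/\sqrt N,\qquad X_0=(x,0)^\top,\quad x>0 .$$
Let $S$ have exactly $d$ elements in each row and column, and put $(Y_0)_{ij}=x\operatorname{sgn}(w_i)$ on $S$. Then $\alpha=d$, $\beta=3/N$ and $\gamma=1/N$. So $\theta\le1.14\lambda_2$, and (8) holds with $c_*=2$.

Write $\Delta=\hat L-L_0=(a\mathbf 1+vw)\mathbf 1^\top$ with scalars $a,v$. By Theorem 7, these are bounded uniformly in $x$ and in the solution. For large $x$, the residual $\Psi=\psi(Y_0-\Delta)$ therefore equals $\lambda_2\operatorname{sgn}(w_i)$ on $S$. Moreover, the second coordinate of $P^\top\Psi Q=\lambda_1\hat X/\|\hat X\|$ tends to zero as $x\to\infty$. This means that
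$$d\lambda_2\sum_i|w_i|-(N-d)\sum_iw_i\psi(a+vw_i)\longrightarrow0 .$$
Since $\sum_i|w_i|\ge N$, for large $x$ we obtain
$$d\lambda_2\le\sum_iw_i\psi(a+vw_i)\le\tfrac12d\lambda_2+N|v|.$$
The last inequality follows by pairing opposite coordinates of $w$. Hence $|v|\ge d\lambda_2/(2N)$. Finally, $\|\Delta\|\ge|v|\,\|w\|\sqrt N$ and $\|w\|\ge(\sqrt N+d)/4$, which gives the claim. ∎
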